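# Sharp Bellman Contraction for the Multiquadric Kernel: The Classical Rate up to an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-matching distributional reinforcement learning compares return distributions by maximum mean discrepancy (MMD). With the multiquadric kernel, $n$ Bellman updates are known to shrink a distance $\varepsilon$ to at most $\gamma^{n/2}\varepsilon$, whereas expected returns contract at the rate $\gamma^n$. In this paper, we determine the true worst-case contraction on bounded returns. For fixed dimension, bandwidth and return range, and small $\varepsilon$, it is of order
$$\varepsilon\,\min\big\{\gamma^{n/2},\ \gamma^n\sqrt{\log\log(1/\varepsilon)}\big\}.$$
Our upper and lower bounds match up to universal constants, including their dependence on the dimension and the return range. In each fixed dimension we also find the exact asymptotic value as $\varepsilon\to0$. Finally, we construct a kernel that keeps the desirable properties of the multiquadric and has $n$-step contraction factor $O(\gamma^n)$ on bounded returns, with no dependence on $\varepsilon$. This rate is optimal among shift-invariant kernels.

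## 1 Introduction

A reinforcement learning agent evaluates a policy by predicting its return, the discounted sum of future rewards. Classical methods predict the mean of the return. They rest on the fact that each Bellman update multiplies the error by at most the discount factor $\gamma$.

Distributional methods predict the whole law of the return, so they need a distance between laws. The Wasserstein distance retains the factor $\gamma$ (Bellemare et al., 2017). MMD is easier to estimate from samples, but whether it contracts, and how fast, depends on the kernel (Nguyen-Tang et al., 2021).

Killingberg & Langseth (2023, Theorem 3.2) proved that the multiquadric kernel gives a contraction, and their proof yields the factor $\sqrt\gamma$. The general framework of Debes & Tuytelaars (2026) gives the same factor. This guarantee asks for twice as many updates as the classical one.

Our main contribution is to replace it by a sharp bound. On bounded returns the new bound is strictly smaller for every number of updates, and it decays like $\gamma^n$ (Theorems 3.1 and 3.2). The proof also identifies the source of the remaining loss, which lets us remove it by changing the kernel (Theorem 4.1).

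## 2 Background

This section fixes notation and reviews the known contraction results.

### 2.1 Distributional Reinforcement Learning

Consider a Markov decision process (MDP) with discount $\gamma\in(0,1)$ and a fixed policy. Rewards lie in $\mathbb R^d$, with $d=1$ the usual case. A *value distribution* $\mu$ measurably assigns a law $\mu(s)$ on $\mathbb R^d$ to each state-action pair $s$. Rewards and value distributions are assumed to have uniformly bounded first moments. The distributional Bellman operator $\mathcal T$ has iterates
$$(\mathcal T^n\mu)(s)=\operatorname{Law}(G_n+\gamma^nX). \tag{1}$$
Here $G_n$ is the discounted sum of the first $n$ rewards from $s$, and $S_n$ is the pair reached after $n$ steps. Given the trajectory, $X$ has law $\mu(S_n)$.

Let $B_R$ be the closed ball of radius $R$ about the origin. If rewards have norm at most $(1-\gamma)R$, then the true returns lie in $B_R$, and $\mathcal T$ preserves the value distributions supported there.

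### 2.2 Moment-matching

For laws $p,q$ and a conditionally positive definite kernel $k$, put
$$\mathrm{MMD}^2(p,q)=\iint k\,d(p-q)\,d(p-q)$$
(Gretton et al., 2012). For value distributions, put $\overline{\mathrm{MMD}}(\mu,\nu)=\sup_s\mathrm{MMD}(\mu(s),\nu(s))$. Unless stated otherwise, $k$ is the multiquadric kernel
$$k_h(x,y)=-\sqrt{1+h^2\|x-y\|^2},\qquad h>0.$$

**Kernels** The kernel $-\|x-y\|^\beta$ has contraction factor $\gamma^{\beta/2}$ (Nguyen-Tang et al., 2021; Wiltzer et al., 2024). This equals $\gamma$ only at $\beta=2$, where MMD compares means alone. Killingberg & Langseth (2023) chose the multiquadric because it combines four properties: a metric, contraction, smoothness and bounded gradients. Debes & Tuytelaars (2026) characterize contraction, both on $\mathbb R^d$ and on a ball, by conditional positive definiteness of a difference kernel. They also construct kernels with any prescribed factor in $(\gamma,1)$.

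**Open question** Two bounds are available for the multiquadric when $\mu,\nu$ are supported in $B_R$ and lie at distance $\varepsilon$. The contraction theorem bounds their distance after $n$ updates by $\gamma^{n/2}\varepsilon$. The comparison $\mathrm{MMD}\le hW_1$ with the Wasserstein distance gives $2hR\gamma^n$, which has the classical rate but does not vanish with $\varepsilon$. We ask how close the truth is to $\gamma^n\varepsilon$.

## 3 Theoretical Work

Table 1 compares the known bounds with ours. Throughout, $c$ and $C$ denote positive universal constants, whose values may change between occurrences.

| Kernel | Metric | $C^\infty$ | Bounded gradient | Factor for $\overline{\mathrm{MMD}}^2$ after $n$ updates |
|---|---|---|---|---|
| Power, $0<\beta<2$ | ✓ | ✗ | only $\beta=1$ | $\gamma^{\beta n}$ |
| Power, $\beta=2$ | ✗ | ✓ | ✗ | $\gamma^{2n}$ |
| Multiquadric, earlier bound | ✓ | ✓ | ✓ | $\gamma^n$ |
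| Multiquadric, Theorem 3.1 | ✓ | ✓ | ✓ | $\min\{\gamma^n,CL\gamma^{2n}\}$ |
| $k^\star$, Theorem 4.1 | ✓ | ✓ | ✓ | $\min\{\gamma^n,(1+hR+\lambda)\gamma^{2n}\}$ |

Table 1: Bounds for returns in $B_R$. The quantity $L$ is defined in (2), and $\lambda>0$ is a free parameter.

We start with the quantity to be determined.

**Definition 3.1.** The *modulus* $\omega_n(\varepsilon)$ is the supremum of $\overline{\mathrm{MMD}}(\mathcal T^n\mu,\mathcal T^n\nu)$ over all MDPs with discount $\gamma$, all policies, and all $\mu,\nu$ supported in $B_R$ with $\overline{\mathrm{MMD}}(\mu,\nu)\le\varepsilon$.

Put $r=hR$. In this section we assume $r\ge1$; smaller balls inherit the upper bounds for $r=1$. Distances between laws on $B_R$ are at most $2\sqrt r$, so we take $0<\varepsilon\le2\sqrt r$ and define
$$N=1+\log\frac{4r}{\varepsilon^2},\qquad 
L=\begin{cases}r\sqrt N,&N\le d,\\[2pt] \sqrt d\,\big(r+\log(N/d)\big),&N\ge d.\end{cases} \tag{2}$$

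The proofs use two classical tools. The first is a family of Hilbert spaces of entire functions.

**Definition 3.2.** Given a *type* $\tau>0$ and a finite *list* $\beta_1,\dots,\beta_J>0$, with repetitions allowed, let
$$E(z)=e^{-i\tau z}\prod_j\Big(1-\frac{iz}{\beta_j}\Big),\qquad \varphi(\rho)=\tau\rho+\sum_j\arctan\frac\rho{\beta_j}.$$
The *de Branges space* $\mathcal H(E)$ consists of the entire functions $f$ for which $f(z)/E(z)$ and $\overline{f(\bar z)}/E(z)$ lie in the Hardy space $H^2$ of the upper half-plane. Its norm is given by $\|f\|_E^2=\int_{\mathbb R}|f/E|^2$.

**Lemma 3.1** (de Branges, 1968, Theorem 19). $\mathcal H(E)$ is a reproducing kernel Hilbert space. At real points its kernel is
$$\mathcal K(\rho,\rho')=|E(\rho)E(\rho')|\,\frac{\sin(\varphi(\rho)-\varphi(\rho'))}{\pi(\rho-\rho')},$$
and at nonreal points $\mathcal K(z,z)=(|E(z)|^2-|E(\bar z)|^2)/(4\pi\operatorname{Im}z)$.

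By Cauchy–Schwarz, every $f\in\mathcal H(E)$ therefore satisfies
$$|f(\rho)|^2\le\frac{\varphi'(\rho)}\pi|E(\rho)|^2\|f\|_E^2\quad(\rho\in\mathbb R),\qquad |f(z)|=O\big((1+|z|)^Je^{\tau|\operatorname{Im}z|}\big). \tag{3}$$
The space contains the Fourier transforms of all functions in $L^2[-\tau,\tau]$, because each $1/(1-iz/\beta_j)$ is bounded and analytic in the upper half-plane.

The second tool describes the spectral weight of the multiquadric. Let $\alpha=(d+1)/2$, and let $b_1<b_2<\cdots$ be the positive zeros of the Bessel function of the first kind of order $\alpha-1$. Put
$$M(\rho)=\frac1{\Gamma(\alpha)}\int_0^\infty v^{\alpha-1}e^{-v-\rho^2/(4v)}\,dv,\qquad P(\rho)=\prod_{j\ge1}\Big(1+\frac{\rho^2}{b_j^2}\Big).$$

**Lemma 3.2.** For all real $\rho$ and all $j\ge1$,
$$\tfrac12\le M(\rho)P(\rho)\le1,\qquad P(\rho)\le\min\{e^{|\rho|},e^{\rho^2/(2d)}\},$$
$$\max\{\pi(j-\tfrac12),\ (d+j)/4\}\le b_j\le\pi(d+j).$$

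This follows from standard properties of Bessel functions, as shown in the appendix. We can now state the main result.

**Theorem 3.1.** There are universal constants $c>0$ and $C\ge1$ such that, for all $d,n\ge1$, $\gamma\in(0,1)$, $r\ge1$ and $0<\varepsilon\le2\sqrt r$,
$$c\min\{\gamma^n,L\gamma^{2n}\}\ \le\ \frac{\omega_n(\varepsilon)^2}{\varepsilon^2}\ \le\ \gamma^n\Big(1+\frac{\gamma^{-2n}-1}{C^2L^2}\Big)^{-1/2}\ \le\ \min\{\gamma^n,CL\gamma^{2n}\}.$$
The lower bound already holds for the MDP with one state, one action and zero reward.

The bound of Killingberg & Langseth (2023) is the limit $L\to\infty$ of the upper bound, and every finite $L$ improves on it strictly. For fixed $r$ and $d$, the quantity $L$ grows like $\log\log(1/\varepsilon)$. If the dimension is unrestricted, the sharp order is instead $r\sqrt N$.

The full proof is in the appendix. Its idea is that the factor $\gamma^n$ is approached only when the squared MMD is concentrated at very low frequencies. Inequality (3) limits this concentration in terms of $\varphi'(0)=\tau+\sum_j1/\beta_j$. At accuracy $\varepsilon$, only about $N$ factors of $P$ matter, and $\sum_{j\le N}1/b_j$ grows like $\log N$. The same logarithm is known from polynomial approximation with the weight $e^{-|x|}$ (Freud et al., 1978; Bizeul & Klartag, 2025).

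For small $\varepsilon$ we can identify the constants as well.

**Definition 3.3.** Let $p_d$ be the probability density on $\mathbb R$ proportional to $(1+u^2)^{-(d+2)/2}$. For $x>0$, let $\Lambda_d(x)$ be the largest eigenvalue of the integral operator on $L^2[-x,x]$ with kernel $p_d(u-u')$.

We have $\Lambda_d(x)\le\min\{1,2p_d(0)x\}$. A constant test function shows that this bound is asymptotically exact as $x\to0$ and as $x\to\infty$.

**Theorem 3.2.** Fix $d$ and let $\ell=r+\pi^{-1}\log N$. As $\varepsilon\to0$,
$$\omega_n(\varepsilon)^2=(1+o(1))\,\gamma^n\Lambda_d(\gamma^n\ell)\,\varepsilon^2,$$
uniformly in $n\ge1$, $\gamma\in(0,1)$ and $r\ge1$.

For scalar returns $p_1(0)=1/2$. Thus, for fixed $hR$ and in the regime $\gamma^n\ell\to0$,
$$\omega_n(\varepsilon)\sim\gamma^n\varepsilon\,\sqrt{\pi^{-1}\log\log(1/\varepsilon)}.$$
The proof rescales $\mathcal K$ to the sine kernel, an idea from the theory of universality limits (Lubinsky, 2009; Mitkovski, 2013).

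The upper bound extends to unbounded returns, with $R$ read from the tails.

**Corollary 3.1.** Let $\overline{\mathrm{MMD}}(\mu,\nu)\le\varepsilon$. Suppose that $hR\ge\max\{1,9\varepsilon^2/4\}$, and that $h\,\mathbb E(\|X\|-R)_+\le\varepsilon$ whenever $X$ has one of the laws $\mu(s),\nu(s)$. Then
$$\overline{\mathrm{MMD}}(\mathcal T^n\mu,\mathcal T^n\nu)\le C\sqrt L\,\gamma^n\varepsilon .$$

With finitely many state-action pairs, such an $R$ always exists.

## 4 Limitations of the Multiquadric Kernel, and a Remedy

The dependence of $L$ on $\varepsilon$ is unavoidable. Fixing $n$ and letting $\varepsilon\to0$ in Theorem 3.2 shows that the worst-case Lipschitz constant of $\mathcal T^n$ on $B_R$ is exactly $\gamma^{n/2}$. The cause is the divergence of $\sum_j1/b_j$. We therefore look for a kernel for which the corresponding sum converges.

Fix $\lambda>0$. Let $Z$ be standard Gaussian in $\mathbb R^d$ and let $e_0,e_1,\dots$ be standard exponential variables, all independent. Define
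$$Y=\Big(2e_0+2\lambda^2\sum_{j\ge1}4^{-j}e_j\Big)^{1/2}Z,\qquad k^\star(x,y)=-\mathbb E\,\|h(x-y)+Y\|.$$
Rux et al. (2025) also smooth the distance kernel by convolution, for use in gradient flows. Our smoothing law is chosen for its effect on the Bellman operator.

**Theorem 4.1.** Let $h,\lambda,R>0$ and $d,n\ge1$.

1. The kernel $k^\star$ is infinitely differentiable and $h$-Lipschitz in each argument. Its MMD is a metric on laws with finite first moment, and $\mathcal T$ is a $\sqrt\gamma$-contraction in the associated distance $\overline{\mathrm{MMD}}_\star$.
2. If $\mu,\nu$ are supported in $B_R$, then
$$\overline{\mathrm{MMD}}_\star(\mathcal T^n\mu,\mathcal T^n\nu)\le\gamma^n\sqrt{1+(hR+\lambda)(1-\gamma^{2n})}\ \ \overline{\mathrm{MMD}}_\star(\mu,\nu).$$
3. For every continuous shift-invariant kernel whose MMD is a metric, the worst-case Lipschitz constant of $\mathcal T^n$ on $B_R$ is at least $\gamma^n/2$.

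Everything except infinite differentiability also holds for $\lambda=0$. For scalar returns this gives the twice continuously differentiable kernel $-h|x-y|-e^{-h|x-y|}$.

## 5 Discussion and Conclusions

We have sharpened the contraction theory of moment-matching distributional reinforcement learning in two ways.

1. With the multiquadric kernel, the worst-case distance after $n$ updates is of order $\varepsilon\min\{\gamma^{n/2},\sqrt L\gamma^n\}$. In fixed dimension we know it asymptotically exactly.
2. A kernel with the same four desirable properties has an $n$-step Lipschitz constant of the optimal order $\gamma^n$.

For a given initial error, either result asymptotically halves the number of updates that the $\sqrt\gamma$ bound requires to reach high accuracy.

Debes & Tuytelaars (2026) observe that faster one-step contraction tends to come with less power to distinguish distributions. Theorem 4.1 is consistent with this, since its one-step bound approaches $\gamma$ only for small $hR+\lambda$. Its long-run rate, however, is $\gamma$ at every bandwidth.

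Our results concern exact policy evaluation and the worst case over MDPs. We have run no experiments, and the behavior of $k^\star$ with function approximation remains to be studied.

## References

M. G. Bellemare, W. Dabney and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.

P. Bizeul and B. Klartag. Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv:2502.07448, 2025.

L. de Branges. *Hilbert Spaces of Entire Functions*. Prentice-Hall, 1968.

B. Debes and T. Tuytelaars. Bellman contraction under MMD: A unified framework. arXiv:2611.17116, 2026.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 10.

G. Freud, A. Giroux and Q. I. Rahman. Sur l'approximation polynomiale avec poids $\exp(-|x|)$. *Canad. J. Math.* 30, 1978.

A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *JMLR* 13, 2012.

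L. Killingberg and H. Langseth. The multiquadric kernel for moment-matching distributional reinforcement learning. *TMLR*, 2023.

D. S. Lubinsky. Universality limits for random matrices and de Branges spaces of entire functions. *J. Funct. Anal.* 256, 2009.

C. A. Micchelli. Interpolation of scattered data: Distance matrices and conditionally positive definite functions. *Constr. Approx.* 2, 1986.

M. Mitkovski. Universality limits for entire functions. *Proc. Amer. Math. Soc.* 141, 2013.

T. Nguyen-Tang, S. Gupta and S. Venkatesh. Distributional reinforcement learning via moment matching. *AAAI*, 2021.

N. Rux, M. Quellmalz and G. Steidl. Smoothed distance kernels for MMDs and applications in Wasserstein gradient flows. arXiv:2504.07820, 2025.

G. J. Székely and M. L. Rizzo. Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference* 143, 2013.

G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd edition. Cambridge University Press, 1944.

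H. Wiltzer, J. Farebrother, A. Gretton and M. Rowland. Foundations of multivariate distributional reinforcement learning. arXiv:2409.00328, 2024.

## A Proofs

We rescale returns so that $h=1$ and $R=r$, and we write $t=\gamma^n$. We use $\hat\sigma(\xi)=\int e^{-i\xi\cdot x}\sigma(dx)$ and $\operatorname{sinc}z=\sin(z)/z$. One-dimensional integrals without limits are over $\mathbb R$.

### A.1 Preliminaries

*Proof of Lemma 3.2.* For $\rho>0$, DLMF 10.32.10 and 10.21.15 express $M$ and $P$ through modified Bessel functions:
$$M(\rho)=\frac{2(\rho/2)^\alpha K_\alpha(\rho)}{\Gamma(\alpha)},\qquad P(\rho)=\Gamma(\alpha)(2/\rho)^{\alpha-1}I_{\alpha-1}(\rho).$$
Hence $MP=\rho K_\alpha I_{\alpha-1}$. The Wronskian identity (DLMF 10.28.2) reads $\rho K_\alpha I_{\alpha-1}+\rho K_{\alpha-1}I_\alpha=1$. Its second term is positive and at most the first, because $K$ increases and $I$ decreases with nonnegative order (DLMF §10.37). This proves $\frac12\le MP\le1$.

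Let $z_{v,j}$ be the $j$-th positive Bessel zero of order $v>-1$. It increases with $v$, satisfies $z_{v+1,j}<z_{v,j+1}$, and exceeds $v$ (Watson, 1944, §§15.6, 15.22, 15.3). Since $z_{-1/2,j}=\pi(j-\frac12)$ and $z_{1/2,j}=\pi j$,
$$\pi(j-\tfrac12)\le b_j\le z_{d+1/2,j}\le\pi(d+j).$$
Adding $d-1\le2b_j$ and $j+1\le2b_j$ gives $b_j\ge(d+j)/4$.

The bound $b_j\ge\pi(j-\frac12)$ gives $P(\rho)\le\cosh\rho$. The power series of $I_{\alpha-1}$ gives $\sum_jb_j^{-2}=1/(4\alpha)\le1/(2d)$, so $P(\rho)\le e^{\rho^2/(2d)}$. ∎

For a signed measure $\sigma$ of mass zero with finite first moment, put
$$Q_t(\sigma)=-\iint\sqrt{1+t^2\|x-y\|^2}\,\sigma(dx)\sigma(dy).$$
Call $\sigma$ *admissible* if it is supported in $B_r$, has total variation $\|\sigma\|_1\le2$, and satisfies $Q_1(\sigma)\le\varepsilon^2$. With $\theta$ uniform on the unit sphere, define
$$f_\theta(\rho)=\frac{\hat\sigma(\rho\theta)}\rho,\qquad a(\rho)=\mathbb E_\theta|f_\theta(\rho)|^2,\qquad \Phi(u)=\frac{e^{-u^2}}{2\sqrt\pi\,u^2}\iint e^{-u^2\|x-y\|^2}\sigma(dx)\sigma(dy).$$
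We also need the constant
$$c_d=\frac{\Gamma(\alpha)}{\sqrt\pi\,\Gamma(d/2)}=\frac1{\pi\,\mathbb E|\theta_1|}\ge\frac{\sqrt d}\pi.$$

**Lemma A.1.** Let $V$ have the Gamma distribution with shape $d/2$ and scale one. Then
$$\Phi(u)=\frac{2e^{-u^2}}{\sqrt\pi}\,\mathbb E\big[V a(2u\sqrt V)\big]\ge0, \tag{4}$$
$$Q_t(\sigma)=t\int\Phi(u)e^{-(t^{-2}-1)u^2}du=t\,c_d\int a(\rho)M(\rho/t)\,d\rho. \tag{5}$$
Moreover, $\omega_n(\varepsilon)^2$ is the supremum of $Q_t(\sigma)$ over admissible $\sigma$.

*Proof.* The vector $2\sqrt V\theta$ is Gaussian with covariance $2I$. The double integral in $\Phi$ therefore equals $\mathbb E|\hat\sigma(2u\sqrt V\theta)|^2$, which gives (4).

Next use the Gaussian mixture formula (see Micchelli, 1986)
$$\sqrt v=\frac1{2\sqrt\pi}\int\frac{1-e^{-vu^2}}{u^2}\,du$$
with $v=t^{-2}+\|x-y\|^2$. Fubini's theorem and the zero mass of $\sigma$ give the first equality in (5). Substituting (4) and $\rho=2u\sqrt V$ gives the second, since $\pi^{-1/2}\mathbb E[\sqrt Ve^{-\rho^2/(4V)}]=c_dM(\rho)$.

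By (5), $Q_1^{1/2}$ is a weighted $L^2$ norm of $\hat\sigma$, and it is translation invariant. By (1), $(\mathcal T^n\mu-\mathcal T^n\nu)(s)$ is a mixture of translates of the measures $\mu(s')-\nu(s')$ dilated by $t$. As in Nguyen-Tang et al. (2021), Jensen's inequality gives
$$\overline{\mathrm{MMD}}^2(\mathcal T^n\mu,\mathcal T^n\nu)\le\sup_sQ_t(\mu(s)-\nu(s)). \tag{6}$$
Equality holds for one state, one action and zero reward. Finally, every admissible $\sigma$ is the difference of the two probability measures $\sigma_\pm+(1-\|\sigma\|_1/2)\delta_0$. ∎

### A.2 The upper bound

Let $\sigma$ be admissible. Up to a factor of modulus one, $f_\theta$ is the Fourier transform of $v\mapsto\sigma\{x:\theta\cdot x\le v\}$. This function is supported in $[-r,r]$ and bounded by one in absolute value. Hence $f_\theta\in\mathcal H(E)$ whenever $E$ has type $r$, and Plancherel's theorem gives
$$\int a\le4\pi r=\pi e^{N-1}\varepsilon^2. \tag{7}$$

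**Lemma A.2.** Let $N\ge d$ and $J=\lceil2N\rceil$. Let $E$ have type $r$, and let its list consist of $b_1,\dots,b_J$ together with $J$ copies of the number $J$. Then, for real $\rho$,
$$|E(\rho)|^{-2}\le P(\rho)^{-1}+4^{-N},\qquad |E(\rho)|^2\le\min\{e^{\rho^2/d},e^{2|\rho|}\},\qquad \varphi'(0)=r+1+\sum_{j\le J}b_j^{-1}.$$

*Proof.* We have $|E(\rho)|^2=(1+\rho^2/J^2)^J\prod_{j\le J}(1+\rho^2/b_j^2)$. By Lemma 3.2, $\sum_{j>J}b_j^{-2}\le1/(\pi^2J)$. For $|\rho|\le J$ it follows that
$$(1+\rho^2/J^2)^J\ge e^{\rho^2/(2J)}\ge\prod_{j>J}(1+\rho^2/b_j^2),$$
so $|E|^2\ge P$ there. For $|\rho|\ge J$ we have $|E|^2\ge2^J\ge4^N$. This proves the first claim.

The second follows from Lemma 3.2, the bound $(1+\rho^2/J^2)^J\le\min\{e^{\rho^2/J},e^{|\rho|}\}$, and $J\ge2d$. The third is immediate from Definition 3.2. ∎

**Lemma A.3.** If $\sigma$ is admissible, then $\Phi(u)\le CL\varepsilon^2$ for $|u|\le1/4$.

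*Proof.* Suppose first that $N\ge d$, and take $E$ from Lemma A.2. Using $1/P\le2M$, (5) and (7),
$$\mathbb E_\theta\|f_\theta\|_E^2=\int\frac a{|E|^2}\le\Big(\frac2{c_d}+2(e/4)^N\Big)\varepsilon^2\le\frac{C\varepsilon^2}{\sqrt d}.$$
Also $\varphi'(\rho)\le\varphi'(0)\le r+1+4\log(1+J/d)\le CL/\sqrt d$. Hence (3) gives
$$a(\rho)\le CL\varepsilon^2d^{-1}e^{\rho^2/d}.$$
Insert this in (4). For $|u|\le1/4$ the claim follows from
$$\mathbb E\big[Ve^{V/(4d)}\big]=\frac d2\Big(1-\frac1{4d}\Big)^{-d/2-1}\le d.$$

Now suppose that $N\le d$. Let $q(v)=(\sigma\otimes\sigma)\{(x,y):1+\|x-y\|^2>v\}$. The measure $\sigma\otimes\sigma$ has mass zero and total variation at most four, so $|q|\le2$ and
$$\Phi(u)=-\frac1{2\sqrt\pi}\int_1^{1+4r^2}q(v)e^{-vu^2}\,dv.$$
Take Fourier transforms in $u$. Since $1+4r^2\le5r^2$ and $\varepsilon^2e^N=4er$,
$$|\hat\Phi(y)|\le2\sqrt5\,r\,e^{-y^2/(20r^2)}\le\varepsilon^2e^{N-y^2/(20r^2)}.$$
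Since $\Phi\ge0$, we also have $|\hat\Phi|\le\int\Phi=Q_1(\sigma)\le\varepsilon^2$. Fourier inversion gives
$$\Phi(u)\le\frac{\varepsilon^2}{2\pi}\int\min\{1,e^{N-y^2/(20r^2)}\}\,dy\le\frac{\sqrt{20}\,r\varepsilon^2}{2\pi}\big(2\sqrt N+\sqrt\pi\big)\le3L\varepsilon^2.\qquad∎$$

*Proof of the upper bounds in Theorem 3.1.* The function $\Phi/\varepsilon^2$ has mass at most one and is at most $A=CL$ on $[-1/4,1/4]$, where we may take $A\ge2$. Its mass on $[-v,v]$ is therefore at most $\min\{1,2Av\}$ for every $v>0$. Put $b=(t^{-2}-1)/(4A^2)$. The layer-cake formula and (5) give
$$\frac{Q_t(\sigma)}{t\varepsilon^2}\le\int_0^1e^{-bv^2}dv\le\int_0^1\Big(1+\frac{2bv^2}3\Big)^{-3/2}dv=\Big(1+\frac{t^{-2}-1}{6A^2}\Big)^{-1/2}.$$
By Lemma A.1, this is the first upper bound. The second follows from it because $CL\ge1$. ∎

*Proof of Corollary 3.1.* We have $Q_t(\delta_x-\delta_y)\le t^2\|x-y\|^2$. By Minkowski's inequality, projecting $\mu(s)$ and $\nu(s)$ onto $B_r$ changes $Q_t(\mu(s)-\nu(s))^{1/2}$ by at most $2t\varepsilon$, for every $t\in(0,1]$. In particular, the projected laws are at distance at most $3\varepsilon\le2\sqrt r$. Apply Theorem 3.1 to them, noting that replacing $\varepsilon$ by $3\varepsilon$ does not increase $L$. Then (6) gives the bound $(3\sqrt{CL}+2)t\varepsilon$. ∎

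### A.3 The lower bound

The next lemma turns elements of a de Branges space into admissible measures.

**Lemma A.4.** Let $0<\eta\le1/2$ and let $J\ge0$ be an integer. Put $m=J+d$ and $w=m/\eta$, and suppose that $N\ge1+3w$. Let $E$ have type $(1-\eta)r$ and list $b_1,\dots,b_J$. If $f\in\mathcal H(E)$ is even, real on $\mathbb R$ and of norm one, then some admissible $\sigma$ satisfies
$$Q_t(\sigma)=t\varepsilon^2\int f(\rho)^2\operatorname{sinc}^{2m}(r\rho/w)\,M(\rho/t)\,d\rho. \tag{8}$$

*Proof.* Let $g(z)=f(z)\operatorname{sinc}^m(rz/w)$, and define
$$\hat\sigma(\xi)=i\varepsilon\sqrt{d/c_d}\ \xi_1\,g(\|\xi\|).$$
Because $g$ is even, $\hat\sigma$ extends to an entire function on $\mathbb C^d$. By (3), $|g(z)|$ is at most a polynomial in $|z|$ times $e^{r|\operatorname{Im}z|}$. Also $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le\|\operatorname{Im}\zeta\|$ for $\zeta\in\mathbb C^d$. The Paley–Wiener–Schwartz theorem thus shows that $\sigma$ is a distribution supported in $B_r$. It is real because $\hat\sigma(-\xi)=\overline{\hat\sigma(\xi)}$, and it has mass zero because $\hat\sigma(0)=0$.

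We now bound its total variation. Write $\rho=wv/r$ with $v\ge0$. Since $r\ge1$,
$$|E(\rho)|^2\le P(w/r)\max\{1,v\}^{2J}\le e^w\max\{1,v\}^{2J}.$$
As $2J+d+1\le2m$, it follows that
$$|E(\rho)|^2\operatorname{sinc}^{2m}(v)\,\rho^{d+1}\le e^w(w/r)^{d+1}.$$
Therefore $\int_0^\infty g^2\rho^{d+1}d\rho\le\frac12e^w(w/r)^{d+1}$, and $\sigma$ has an $L^2$ density. Use Cauchy–Schwarz, Plancherel's theorem and the volume bound $|B_1|^2\le(2\pi e/d)^d$ to get
$$\|\sigma\|_1^2\le\frac{\varepsilon^2d}{c_d}\,\frac{|B_1|^2r^d}{(2\pi)^d}\int_0^\infty g^2\rho^{d+1}d\rho\le\frac{\varepsilon^2}r\cdot\frac{dw}{2c_d}\cdot\Big(\frac{ew}d\Big)^d\cdot e^w.$$
Since $w\ge2d$, we have $dw/(2c_d)\le\pi w^2/4\le e^w$. Also $(ew/d)^d\le e^w$. Hence $\|\sigma\|_1^2\le4e^{1-N+3w}\le4$.

Finally, $a=\varepsilon^2g^2/c_d$, so (5) gives (8). Since $M\le1/P\le|E|^{-2}$, it also gives $Q_1(\sigma)\le\varepsilon^2$. ∎

One valid choice of $f$ is the normalized reproducing kernel at the origin:
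$$f_0(\rho)=|E(\rho)|\,\frac{\sin\varphi(\rho)}{\sqrt{\pi\kappa}\,\rho},\qquad \kappa=\varphi'(0). \tag{9}$$

*Proof of the lower bound in Theorem 3.1.* Note that $L\le2r\sqrt N$ always holds. We distinguish three cases.

*Case $N\ge13d$.* Take $\eta=1/2$ and $J=\lfloor N/13\rfloor\ge d$. Then $1+3w\le13J\le N$, so Lemma A.4 applies to $f_0$.

Let $0<\rho\le1/\kappa$. Then $\rho/b_j\le1$ for $j\le J$, and hence $\frac\pi4\kappa\rho\le\varphi(\rho)\le1$. This gives $f_0(\rho)^2\ge c\kappa$. Since $r/2\le\kappa$, we also have $r\rho/w\le1/m$, so $\operatorname{sinc}^m(r\rho/w)\ge5/6$. By Lemma 3.2, $M\ge\frac12e^{-1/2}$ on $[0,\sqrt d]$. Restricting (8) to $0<\rho\le\min\{1/\kappa,t\sqrt d\}$ yields
$$Q_t(\sigma)\ge c\,\varepsilon^2\min\{t,\ t^2\sqrt d\,\kappa\}.$$
It remains to bound $\kappa$. By Lemma 3.2 and $r\ge1$,
$$\kappa\ge\frac r2+\frac1\pi\log\frac{d+J+1}{d+1}\ge\frac r2+\frac1\pi\log\max\Big\{1,\frac N{26d}\Big\}\ge\frac{cL}{\sqrt d}.$$

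*Case $13\le N<13d$.* Apply the first case in a subspace of dimension $d'=\lfloor N/13\rfloor$. The value of $L$ in that dimension is at least $r\sqrt{d'}\ge r\sqrt{N/26}$, which is at least a universal multiple of its value in dimension $d$.

*Case $N<13$.* Choose $x$ with $\|x\|=r$, and let $\sigma=\frac\varepsilon{2\sqrt r}(\delta_x-\delta_{-x})$. Then
$$Q_t(\sigma)=\frac{\varepsilon^2}{2r}\big(\sqrt{1+4t^2r^2}-1\big).$$
Thus $\sigma$ is admissible and $Q_t(\sigma)\ge c\,\varepsilon^2\min\{t,t^2r\}$. This suffices because $L\le8r$. ∎

### A.4 Exact asymptotics

*Proof of Theorem 3.2.* Since $r\ge1$, the limit $\varepsilon\to0$ forces $N\to\infty$ and $\ell\to\infty$. By passing to subsequences, it suffices to treat sequences of parameters along which $x=t\ell$ tends to some $x_0\in[0,\infty]$. All limits below are along such a sequence.

*Step 1: two spaces.* Fix $\delta>0$. The function $1/(MP)$ is continuous, at most two, and equal to one at the origin. We can therefore fix $\beta_0>0$ with $1/P\le(1+\delta)(1+\rho^2/\beta_0^2)M$. Let $E_+$ be the function of Lemma A.2 with $\beta_0$ appended to its list. Then $|E_+|^{-2}\le(1+\delta)M+4^{-N}$. By (5) and (7), uniformly over admissible $\sigma$,
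$$c_d\,\mathbb E_\theta\|f_\theta\|_{E_+}^2\le(1+\delta+o(1))\,\varepsilon^2. \tag{10}$$

Let $E_-$ be the function of Lemma A.4 with $\eta=1/\log N$ and $J=\lfloor N/\log^2N\rfloor$. The hypotheses of that lemma hold for large $N$.

Lemma 3.2 gives $\sum_{j\le J}1/b_j=\pi^{-1}\log J+O_d(1)$. Consequently both $E_+$ and $E_-$ satisfy
$$\varphi'(0)\sim\ell,\qquad \frac{\varphi'(0)}{1+B\rho^2}\le\varphi'(\rho)\le\varphi'(0),\qquad 1\le|E(\rho)|\le e^{B|\rho|}, \tag{11}$$
with $B$ fixed along the sequence.

*Step 2: the case $x_0=\infty$.* Here $\Lambda_d(x)\to1$, so the upper bound follows from Theorem 3.1. For the lower bound, use (8) with $E_-$ and $f_0$, and substitute $\rho=y/\kappa$:
$$\frac{Q_t(\sigma)}{t\varepsilon^2}\ge\int\frac{\sin^2\varphi(y/\kappa)}{\pi y^2}\,\operatorname{sinc}^{2m}\Big(\frac{ry}{w\kappa}\Big)M\Big(\frac y{t\kappa}\Big)dy.$$
By (11), $\varphi(y/\kappa)\to y$. The last two factors tend to one, since $r/\kappa\le2$, $w\ge m\to\infty$ and $t\kappa\to\infty$. By Fatou's lemma, the lower limit is at least $\int\sin^2y/(\pi y^2)\,dy=1$.

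*Step 3: the limiting operator.* From now on $x_0<\infty$, so $t\to0$. Write $L^2(M)=L^2(\mathbb R,M(v)dv)$, and let $\mathsf S_x$ be the operator on this space with kernel $\operatorname{sinc}(x(v-v'))$. Then $\mathsf S_x=\mathsf A\mathsf A^*$, where
$$\mathsf A:L^2([-1,1],du/2)\to L^2(M),\qquad \mathsf AF(v)=\frac12\int_{-1}^1e^{ixuv}F(u)\,du.$$
The definition of $M$ as a Gaussian mixture shows that it is the characteristic function of $p_d$. Thus $\mathsf A^*\mathsf A$ has kernel $2\pi p_d(x(u-u'))$, and
$$\|\mathsf S_x\|=\pi\Lambda_d(x)/x\qquad(x>0).$$
The norm $\|\mathsf S_x\|$ is continuous and positive on $[0,\infty)$.

The kernel of $\mathsf A^*\mathsf A$ is positive and invariant under $(u,u')\mapsto(-u,-u')$. So if $F$ is a top eigenfunction, then $|F(u)|+|F(-u)|$ is one too. Applying $\mathsf A$ shows that $\mathsf S_{x_0}$ has a real, even top eigenfunction $\psi$, which we take to have norm one.

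*Step 4: convergence.* Put $\chi_+=1$ and $\chi_-(v)=\operatorname{sinc}^m(rtv/w)$. Since $rt\le x$ is bounded, $\chi_-\to1$ pointwise. Define $\mathsf U_\pm:\mathcal H(E_\pm)\to L^2(M)$ by $\mathsf U_\pm f(v)=\chi_\pm(v)f(tv)$. By Lemma 3.1, the operator $(\pi/\ell)\mathsf U_\pm\mathsf U_\pm^*$ has kernel
$$\chi_\pm(v)\chi_\pm(v')\,|E_\pm(tv)E_\pm(tv')|\,\frac{\sin(\varphi(tv)-\varphi(tv'))}{x(v-v')}.$$
By (11), this kernel tends pointwise to $\operatorname{sinc}(x_0(v-v'))$, and it is eventually bounded in absolute value by $2e^{(|v|+|v'|)/8}$. The definition of $M$ and the AM–GM inequality give $M(v)\le2^\alpha e^{-|v|/\sqrt2}$. Thus $\mathsf U_\pm$ is eventually bounded, and dominated convergence gives
$$(\pi/\ell)\,\mathsf U_\pm\mathsf U_\pm^*\to\mathsf S_{x_0}\quad\text{in Hilbert–Schmidt norm.}$$

For admissible $\sigma$, (5) and (10) now give
$$Q_t(\sigma)=t^2c_d\,\mathbb E_\theta\|\mathsf U_+f_\theta\|^2\le(1+\delta+o(1))\,\frac{t^2\ell}\pi\|\mathsf S_{x_0}\|\,\varepsilon^2.$$

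Conversely, $f=\mathsf U_-^*\psi/\|\mathsf U_-^*\psi\|$ is real and even, because $\mathcal K$ is real and $\mathcal K(-\rho,-\rho')=\mathcal K(\rho,\rho')$. Lemma A.4 gives an admissible $\sigma$ with
$$Q_t(\sigma)=t^2\varepsilon^2\|\mathsf U_-f\|^2\ge t^2\varepsilon^2\langle\mathsf U_-f,\psi\rangle^2=t^2\varepsilon^2\|\mathsf U_-^*\psi\|^2=(1+o(1))\,\frac{t^2\ell}\pi\|\mathsf S_{x_0}\|\,\varepsilon^2.$$
Since $(t^2\ell/\pi)\|\mathsf S_{x_0}\|\sim t\Lambda_d(x)$ and $\delta$ was arbitrary, the theorem follows. ∎

### A.5 The modified kernel

*Proof of Theorem 4.1.* Here $r=hR$ may be any positive number.

*Part 1.* The characteristic function of $Y$ is $W(\|\xi\|)$, where
$$W(\rho)=\frac1{1+\rho^2}\prod_{j\ge1}\frac1{1+\lambda^24^{-j}\rho^2}.$$
We use the identity underlying the energy distance (Székely & Rizzo, 2013), namely $\|z\|=c_d\int\mathbb E_\theta[1-\cos(\rho\,\theta\cdot z)]\rho^{-2}d\rho$. It gives
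$$\mathbb E\|z+Y\|=c_d\int\mathbb E_\theta\big[1-\cos(\rho\,\theta\cdot z)W(\rho)\big]\frac{d\rho}{\rho^2}.$$
For $\lambda>0$, the function $W$ decays faster than every power, so we may differentiate under the integral any number of times. The Lipschitz bound follows from the triangle inequality.

The same formula shows that the analogue of $Q_t$ for $k^\star$ is
$$Q_t^\star(\sigma)=t\,c_d\int a(\rho)W(\rho/t)\,d\rho.$$
Since $W>0$, the MMD is a metric. Inequality (6) holds for $Q_t^\star$ with the same proof. Since $W$ decreases in $|\rho|$, we have $Q_t^\star\le tQ_1^\star$, which gives the $\sqrt\gamma$-contraction.

*Part 2.* Let $\sigma$ be a difference of laws on $B_r$. Apply (3) to $f_\theta$, with type $r$ and list $1,2/\lambda,4/\lambda,\dots,2^J/\lambda$. If $\lambda=0$, use the list consisting of $1$ alone. In both cases $\varphi'(\rho)\le(1+\rho^2)^{-1}+r+\lambda$. Average over $\theta$ and let $J\to\infty$. Since $a$ is integrable, dominated convergence gives
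$$c_d\,a(\rho)W(\rho)\le\frac{Q_1^\star(\sigma)}\pi\Big(\frac1{1+\rho^2}+r+\lambda\Big).$$
Every factor of $W$ decreases in $|\rho|$, so
$$\frac{W(\rho/t)}{W(\rho)}\le\frac{1+\rho^2}{1+\rho^2/t^2}=t^2+(1-t^2)\frac{t^2}{t^2+\rho^2}.$$
Integrate this inequality against $c_daW$, which has total mass $Q_1^\star(\sigma)$, and use the pointwise bound on the second term:
$$Q_t^\star(\sigma)\le t\Big[t^2+(1-t^2)\Big(\frac t{1+t}+(r+\lambda)t\Big)\Big]Q_1^\star(\sigma)=t^2\big[1+(r+\lambda)(1-t^2)\big]Q_1^\star(\sigma).$$
The claim follows from (6).

*Part 3.* Let $D(x)=\mathrm{MMD}(\delta_0,\delta_x)$ for the given kernel, and let $D^*=\max_{B_R}D\in(0,\infty)$. Let $A$ be a Lipschitz constant of $\mathcal T^n$ on $B_R$ for the MDP with one state, one action and zero reward. Put $q=\lceil1/t\rceil\le2/t$. For $x\in B_R$, shift invariance and the triangle inequality give
$$D(x)\le qD(x/q)\le qA\,D\big(x/(qt)\big)\le qAD^*.$$
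Maximizing over $x$ yields $A\ge1/q\ge t/2$. ∎
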